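# NONPARAMETRIC INSTRUMENTAL REGRESSION WITH A HETEROSKEDASTIC NORMAL FIRST STAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the restriction $E[Y-\varphi(Z)\mid W]=0$ when $Z\in\mathbf R^p$ is conditionally normal with mean $m(W)$ and covariance $\sigma^2(W)I$. The functions $m$ and $\sigma>0$ are continuous and unknown. If $p$ of the instruments move $m$ homeomorphically over $\mathbf R^p$, then $\varphi$ is identified for every $\sigma$. If instead $W$ ranges over a $p$-dimensional cube and $m$ is one to one, then identification holds throughout a uniform neighbourhood of $(m,\sigma)$ if and only if $\sigma$ has a *basin*: a region inside which it falls below all its boundary values. The homoskedastic model fails this condition. Over Lipschitz first stages near one with a basin, the minimax squared risk on an $s$-Hölder ball is of order $(\log N)^{-s}$. For $p=1$ and uniformly bounded $(m,\sigma)$, a test can consistently establish identification exactly when there is a basin. Still for $p=1$, no error law other than the normal makes a basin sufficient.

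Key words: instrumental variables, completeness, heteroskedasticity, heat equation, Runge approximation, testability

## 1 Introduction

The instrumental regression of a response $Y$ on $p$ endogenous variables $Z$, given instruments $W$, is a function $\varphi$ such that

$$Y=\varphi(Z)+U,\qquad E[U\mid W]=0. \tag{1.1}$$

Darolles, Florens and Renault (2002), hereafter DFR, analyse (1.1) as an inverse problem for the operator $T\varphi=E[\varphi(Z)\mid W]$. The solution is unique when $T$ is one to one, a property known as completeness. DFR read it as the nonparametric form of the rank condition, to which it reduces when $(Z,W)$ is jointly normal. They also show that conditional heteroskedasticity of $Z$ can separate (1.1) from the control function and local instrument definitions of $\varphi$ (their Example 1.2 and Appendix E).

Together, these two remarks raise a question. What does the rank condition become when the first stage

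$$Z=m(W)+\sigma(W)V,\qquad V\sim N(0,I_p)\ \text{ independent of } W, \tag{1.2}$$

is still normal but no longer homoskedastic? Three lines of work bear on it.

i) *Sufficient conditions.* Newey and Powell (2003) treat exponential families whose natural parameter fills an open set. This covers (1.2) when $\sigma$ is constant, or when $p+1$ instruments move $m$ and $\sigma$ separately. Mattner (1993) and D'Haultfœuille (2011) treat location families, and Hu and Shiu (2018) families suitably close to a known complete one. With $p$ instruments, (1.2) is in general a curved exponential family, a classical source of incompleteness (Wijsman (1958)).

ii) *Genericity and testability.* Among unrestricted first stages completeness is generic (Andrews (2017), Chen, Chernozhukov, Lee and Newey (2014)). Yet incomplete laws are dense, so no test of incompleteness has power above its size (Canay, Santos and Shaikh (2013)). Freyberger (2017) therefore tests the diameter of the identified set instead.

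iii) *Stronger exogeneity.* Completeness can be avoided if $W$ is independent of $U$, or of $(U,V)$ (Imbens and Newey (2009), Loh (2019), Sunada (2026)). We keep only the moment condition in (1.1).

Two scalar examples, with $W\in[0,1]$ and $m(w)=w$, show that the answer depends on the shape of $\sigma$.

**Example 1.1:** Let $\sigma(w)=1+aw$, with $a>0$ arbitrarily small. Then $Z+1/a=(1+aW)(V+1/a)$, so the sign of $Z+1/a$ is independent of $W$. Once centred, this sign is annihilated by $T$, and $\varphi$ is not identified.

**Example 1.2:** Let $\sigma>0$ be any continuous function with $\sigma(1/2)<\min\{\sigma(0),\sigma(1)\}$. We shall see that $\varphi$ is identified among all integrable functions.

Our main result, Theorem 2.2, draws the exact line between these cases in every dimension. For $p$ instruments on a cube and $m$ one to one, identification survives all small perturbations of $(m,\sigma)$ if and only if $\sigma$ has a basin. With instruments of large support, no condition on $\sigma$ beyond continuity and positivity is needed (Theorem 2.1). Theorem 2.3 determines, for $p=1$, the error laws to which the mechanism applies. Sections 3 and 4 derive the minimax rate over Hölder balls for Lipschitz first stages and, for $p=1$, the exact set of alternatives against which incompleteness is testable. We know of no earlier necessary and sufficient condition of this kind.

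The tools come from parabolic potential theory. The positive results stop a Brownian motion on a space-time barrier, as in Doob (1955) and Root (1969). The converse combines a new construction with a version of the Runge theorem of Jones (1975). Enciso, García-Ferrero and Peralta-Salas (2019) have used such theorems to prescribe level sets of solutions of parabolic equations.

## 2 Identification of the instrumental regression

### 2.1 Definitions

**Assumption A.1:** *The first stage is (1.2). The functions $m$ and $\sigma>0$ are continuous on the support $\mathcal W\subset\mathbf R^q$ of $W$.*

We write $\tau=\sigma^2$ and $\theta=(m,\tau)$, and we call the pair $(m,\sigma)$ the *design*.

**Definition 2.1:** *A null function is a function $\delta$ with $E|\delta(Z)|<\infty$ and $E[\delta(Z)\mid W]=0$. A design is complete if $\delta(Z)=0$ a.s. for every null function, and boundedly complete if this holds for bounded ones. It is robustly complete if all designs in some uniform neighbourhood of it are complete.*

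Identification in $L^2$, the notion used by DFR, lies between the first two properties. For normal errors we prove completeness when the answer is positive and exhibit a bounded null function when it is negative.

For a function $\psi$ on $\mathbf R^p$, let

$$u_\psi(x,t)=E\,\psi(x+\sqrt t\,V).$$

Then $T\psi=u_\psi\circ\theta$. For bounded $\psi$, the function $u_\psi$ is real analytic on $\{t>0\}$ and *caloric*, that is, $\partial_tu=\frac12\Delta u$. Identification fails when $\theta(\mathcal W)$ lies in the zero set of a nonzero $u_\psi$.

**Definition 2.2:** *A closed subset $\mathcal K$ of $\mathbf R^{p+1}$ blocks $(x,t)$ if, for every continuous $\gamma:[0,t]\to\mathbf R^p$ with $\gamma(t)=x$, there is $t'\in(0,t]$ with $(\gamma(t'),t')\in\mathcal K$.*

**Lemma 2.1:**

*i) If $\mathcal K$ blocks $(x,t)$, then $N(x,tI)$ is a mixture of the laws $N(y,t'I)$ with $(y,t')\in\mathcal K$ and $0<t'\le t$.*

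*ii) Under A.1, suppose that a closed set $\mathcal K\subset\theta(\mathcal W)$ blocks $(x,t)$ for some $t<\sup\tau$ and all $x$ in a nonempty open set. Then the design is complete.*

Thus, by reweighting the instrument, one reproduces a homoskedastic first stage that is never observed. All proofs are in the Appendix.

### 2.2 Instruments with large support

**Theorem 2.1:** *Under A.1, suppose that $\mathcal W=\mathbf R^p\times\mathcal W_2$, where the second factor may be absent, and that $m(\cdot,w_2)$ is a homeomorphism of $\mathbf R^p$ for each $w_2$. Then the design is complete.*

In particular, if $W$ has support $\mathbf R^q$ and $m(w)=\Pi w$, then $\operatorname{rank}\Pi=p$ identifies $\varphi$. No bound or derivative of $\sigma$ is required.

### 2.3 Bounded instruments

**Assumption A.2:** *$\mathcal W=[0,1]^p$ and $m$ is one to one.*

**Definition 2.3:** *A basin of $\sigma$ is a nonempty open set $O\subset(0,1)^p$ such that $\inf_O\sigma<\min_{\partial O}\sigma$.*

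A strict interior local minimum yields a basin. For $p=1$, there is no basin exactly when $\sigma$ is quasi-concave.

**Theorem 2.2:** *Under A.1 and A.2, the following are equivalent:*

*i) $\sigma$ has a basin;*

*ii) the design is robustly complete;*

*iii) for some $\varepsilon>0$, no design $(m,\tilde\sigma)$ with $\sup|\tilde\sigma-\sigma|<\varepsilon$ has a nonzero null function in $C_c^\infty(\mathbf R^p)$.*

*Moreover, suppose that $\sigma$ has no basin. Fix $\varepsilon>0$, an open ball $A$ and a bounded Borel function $\delta_0$. There is a real analytic function $\tilde\sigma$ of $m$, with $\sigma<\tilde\sigma<\sigma+\varepsilon$, such that $(m,\tilde\sigma)$ has a null function $\delta\neq0$ with $\delta-\delta_0\in C_c^\infty(A)$.*

Without a basin, then, any bounded change in $\varphi$ becomes invisible at some nearby design, after a correction on an arbitrarily small ball. This applies to constant $\sigma$, the standard example of completeness. The perturbation need not be rough:

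**Proposition 2.1:** *Under A.1 and A.2, let $m(w)=w$ and let $\sigma\in C^k$, $k\ge1$, have no critical point on $\mathcal W$. Then $\sigma$ is a limit in $C^k$ of functions $\tilde\sigma$ for which $(m,\tilde\sigma)$ has a nonzero null function in $C_c^\infty$.*

**Remark 2.1:** On a cube $[0,1]^q$, the critical number of instruments is $q=p$.

If $\theta$ is $C^1$ with rank $p+1$ at an interior point, every nearby continuous map covers an open set, by degree theory. The design is then robustly complete by Lemma 2.1.

If $q<p$, it never is. Approximate $m$ by a polynomial map, whose image is negligible. Take a grid $a+\varepsilon\mathbf Z^p$ whose cell centres avoid that image, and project radially from these centres onto the faces of the cells. The resulting design annihilates $\prod_i\sin(\pi(z_i-a_i)/\varepsilon)$.

### 2.4 Other error laws

The results extend to two models that each contain an additional arbitrary distribution. The first allows for truncation and for selection on $Z$.

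**Corollary 2.1:** *With "boundedly complete" in place of "complete", Theorem 2.1 and the equivalence of i) and ii) in Theorem 2.2 hold in both of the following models.*

*a) The density of $Z$ given $W=w$ is proportional to $f_0(z)\exp\{-|z-m(w)|^2/2\sigma^2(w)\}$, where $f_0\ge0$ is fixed, bounded and not a.e. zero.*

*b) $Z=m(W)+\sigma(W)V+V_0$, where $V_0$ is independent of $(V,W)$ and has a fixed characteristic function without real zeros.*

The law of the heteroskedastic component $V$ is less flexible. Let $\mathcal P$ be the set of nondegenerate affine images of the laws with densities proportional to

$$e^{-v^2/2},\qquad (1+v^2)^{-a}e^{b\arctan v}\ \ (a>\tfrac12),\qquad v^{-a}e^{-1/v}\mathbf 1_{\{v>0\}}\ \ (a>1).$$

These are the normal, Pearson type IV and inverse gamma laws. The second family contains the Student laws.

**Theorem 2.3:** *Let $p=1$, and let $V$ in A.1 have any nondegenerate law.*

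*i) If $V$ is not normal, there are an interval $\mathcal W$ and a smooth, strictly convex $\sigma$ with an interior minimum such that $Z=W+\sigma(W)V$ is not boundedly complete.*

*ii) All designs whose range is a simple closed curve are boundedly complete if and only if the law of $V$ is in $\mathcal P$.*

*iii) If the law of $V$ is in $\mathcal P$ and $\mathcal W=\mathbf R$, then $Z=W+\sigma(W)V$ is boundedly complete for every continuous $\sigma>0$.*

The computation behind i) parallels the characterization of the Gaussian filter by Babaud, Witkin, Baudin and Duda (1986). The non-normal members of $\mathcal P$ are known as limit laws of the diffusions used in our proof (Dufresne (1990), Baldi, Casadio Tarabusi and Figà-Talamanca (2001)).

## 3 Stability of the ill-posed inverse problem

Rates are usually obtained by assuming a link between $T$ and the smoothness of $\varphi$, as with the sets $\Phi_\beta$ of DFR or the conditions of Chen and Reiss (2011). A basin yields such a link.

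Let $\mathcal H_s$ be the unit ball of the Hölder space $C^s(\mathbf R^p)$. Its norm controls the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the highest ones.

**Theorem 3.1:** *Under A.1 and A.2, let $\sigma$ have a basin and let $s>0$. There are $\varepsilon,C>0$ such that, for every design within $\varepsilon$ of $(m,\sigma)$, every $\delta\in2\mathcal H_s$ and every $\eta\in(0,1/2]$,*

$$\sup_w|T\delta(w)|\le\eta\quad\Longrightarrow\quad|\delta(z)|\le C(1+|z|)^{2s}\,(\log 1/\eta)^{-s/2}\quad\text{for all } z.$$

## 4 The statistical problem

We observe an i.i.d. sample $(y_n,z_n,w_n)$, $n=1,\dots,N$.

### 4.1 Estimation and speed of convergence

Fix a Lipschitz design $(m,\sigma)$ satisfying A.2, and let $\varepsilon<\min\sigma/2$. Let $\mathcal F(\varepsilon,K)$ be the set of structures (1.1)–(1.2) such that:

- $\varphi\in\mathcal H_s$ and $EU^2\le2$;
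- $W$ has a density at least $1/K$ on $[0,1]^p$;
- the design is $K$-Lipschitz and within $\varepsilon$ of $(m,\sigma)$.

Write $R_N(\varepsilon,K)=\inf_{\hat\varphi}\sup_{\mathcal F(\varepsilon,K)}E\|\hat\varphi-\varphi\|^2$, with the norm of $L^2(Z)$.

Partition $[0,1]^p$ into $J^p$ equal cubes $I$, where $J=\lceil N^{(s\wedge1)/(8p^2)}\rceil$. Let $\hat\varphi_N$ minimize over $\psi\in\mathcal H_s$, to within $1/N$,

$$\max_I\Big|\frac1N\sum_{n=1}^N\big(y_n-\psi(z_n)\big)\mathbf 1_I(w_n)\Big|. \tag{4.1}$$

This estimator uses no knowledge of the design.

**Theorem 4.1:**

*i) If $\sigma$ has a basin, then $R_N(\varepsilon,K)\asymp(\log N)^{-s}$ for all small $\varepsilon$ and all large $K$, and $\hat\varphi_N$ attains this rate.*

*ii) If $\sigma$ has no basin, then for every $\varepsilon$ there is $K$ with $\inf_NR_N(\varepsilon,K)>0$.*

### 4.2 Testing identification

Let $p=1$. Consider the laws of $(Z,W)$ that satisfy A.1 and A.2, with $|m|\le K$, $\sigma<K$ and a density of $W$ at least $1/K$. No modulus of continuity is imposed. The null hypothesis is that the design is not complete, and tests are based on the pairs $(z_n,w_n)$.

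**Theorem 4.2:**

*i) There is a sequence of tests whose size tends to zero and whose power tends to one at every design with a basin.*

*ii) At every design without a basin, and for every $N$, the power of any test is at most its size.*

In this model, testing identification amounts to testing quasi-concavity of the conditional variance.

## 5 Concluding Remarks

i) The common scale factor cannot be dropped when $p\ge2$. If $Z_1=W_1+(1+W_2^2)^{1/2}V_1$ and $Z_2=W_2+(1+W_1^2)^{1/2}V_2$, then $E[Z_1^2-Z_2^2\mid W]=0$ whatever the support of $W$. The criterion for an unrestricted covariance matrix is open.

ii) Theorem 2.2 characterizes robust identification. A particular design without a basin may still be complete, as the homoskedastic case shows. The theorem also does not measure the identified set, which may be small under an a priori bound on $\varphi$.

iii) If the regressors and the instruments share variables $X$, as in Section 2.3 of DFR, our sufficient conditions apply conditionally on $X$.

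## APPENDIX

## A Proofs

Throughout, $X_r$ is a standard Brownian motion, $B(x,r)$ is a closed ball, and $c,C$ are positive constants.

### A.1 Proof of Lemma 2.1

i) Let $\rho$ be the first time $r$ at which $(x+X_r,t-r)\in\mathcal K$. This is a stopping time, and $\rho<t$ by Definition 2.2. By the strong Markov property, the law of $x+X_t$ given the past at time $\rho$ is $N(x+X_\rho,(t-\rho)I)$.

ii) Let $\delta$ be a null function and take $t<\bar t<\sup\tau$. The set $\{\tau>\bar t\}$ has positive probability, so it contains a point $w$ with $u_{|\delta|}(\theta(w))<\infty$. On a compact subset of $\mathbf R^p\times(0,\bar t\,]$, the densities of $N(y,t'I)$ are bounded by a multiple of the density of $N(m(w),\tau(w)I)$. Hence $u_\delta$ is finite and continuous on $\mathbf R^p\times(0,\bar t\,]$.

The continuous function $u_\delta\circ\theta$ vanishes almost surely on $\{\tau<\bar t\}$, and so everywhere on this relatively open subset of the support. By i), $u_\delta(x,t)=0$ for $x$ in an open set. Up to a positive factor, $u_\delta(x,t)$ is the Laplace transform of $\delta(z)e^{-|z|^2/2t}$ at $x/t$. Therefore $\delta=0$ a.e. ∎

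### A.2 Proof of Theorem 2.1

Suppose first that $\tau$ is constant. The Laplace transform just used converges absolutely and vanishes on a dense set. Its domain is convex, so it vanishes everywhere.

Otherwise choose $w^0=(w_1^0,w_2^0)$ and $t$ with $\tau(w^0)<t<\sup\tau$. The set $\mathcal K=\theta(\mathbf R^p\times\{w_2^0\})$ is the graph of a continuous function $\tau_0>0$ on $\mathbf R^p$, and $\{\tau_0<t\}$ is open and nonempty. For $x$ in this set and $\gamma$ as in Definition 2.2, the function $\tau_0(\gamma(t'))-t'$ is positive at $0$ and negative at $t$. So $\mathcal K$ blocks $(x,t)$, and Lemma 2.1 applies. ∎

### A.3 An approximation lemma

Call a linear space $\mathcal G$ of bounded functions *determining* if zero is the only integrable real analytic function orthogonal to it. For any open ball $A$, the space $C_c^\infty(A)$ is determining.

**Lemma A.1:** *Let $E\subset\mathbf R^p\times(0,\infty)$ be compact. Suppose that, for every $t$, the set $\{x:(x,t)\notin E\}$ has no bounded component. If $\mathcal G$ is determining, every function caloric near $E$ is a uniform limit on $E$ of functions $u_\psi$ with $\psi\in\mathcal G$.*

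*Proof.* Let $v$ be caloric near $E$, and let $\mu$ be a finite signed measure on $E$ that annihilates all these $u_\psi$. By the Hahn–Banach theorem it suffices to show that $\int v\,d\mu=0$.

The function

$$z\mapsto\int(2\pi t)^{-p/2}e^{-|z-x|^2/2t}\,d\mu(x,t)$$

is integrable, real analytic and orthogonal to $\mathcal G$, so it is zero. Its Fourier transform gives $\int e^{-i\xi\cdot x-t\,\xi\cdot\xi/2}d\mu=0$ for real $\xi$, and hence for complex $\xi$. Thus the entire function $\hat\mu(\xi,\omega)$ vanishes where $\xi\cdot\xi/2-i\omega=0$. This polynomial is linear in $\omega$, so the quotient $\hat\mu/(\xi\cdot\xi/2-i\omega)$ is entire.

We use Theorem 7.3.2 of Hörmander (1983): if $\mu$ has compact support and $\hat\mu/P$ is entire, then $\mu=P(D)\lambda$ for a compactly supported distribution $\lambda$. Here this reads $(-\partial_t-\frac12\Delta)\lambda=\mu$.

Off $E$, $\lambda$ solves the time-reversed heat equation, so it is smooth and real analytic in $x$. It vanishes for large $|x|$, and every component of every time slice of $E^c$ is unbounded. Hence $\lambda$ is supported in $E$, and

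$$\int v\,d\mu=\big\langle\lambda,(\partial_t-\tfrac12\Delta)v\big\rangle=0.\qquad∎$$

### A.4 Proof of Theorem 2.2

Replace $W$ by $m(W)$, so that $m$ is the identity on $D=m([0,1]^p)$. By invariance of domain, basins correspond to open sets $O\subset D$ with $\inf_O\tau<\min_{\partial O}\tau$. An embedded cube does not disconnect the sphere $S^p$ (Hatcher (2002), Proposition 2B.1), so $\mathbf R^p\setminus D$ has no bounded component.

**i) ⟹ ii).** Choose $x_0\in O$, numbers $t_-<t_+$ and $r>0$ such that $B(x_0,2r)\subset O$, $\tau<t_-$ on this ball, and $\tau>t_+$ on $\partial O$. Every design $(\tilde m,\tilde\tau)$ close enough satisfies the same two inequalities, together with $|\tilde m(w)-w|<r$. We claim that its range blocks every point of

$$\mathcal C=B(x_0,r)\times[t_-,t_+]. \tag{A.1}$$

Let $(x,t)\in\mathcal C$, let $\gamma$ be as in Definition 2.2, and set $\gamma=x$ on $[t,\infty)$. Put $F(w)=\tilde m(w)-\gamma(\tilde\tau(w))$. On $\partial O$ we have $F(w)=\tilde m(w)-x$, and therefore

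$$|F(w)-(w-x)|<r<|w-x|.$$

So $F$ has Brouwer degree one on $O$ and vanishes at some $w$. If $\tilde\tau(w)>t$, then $\tilde m(w)=x$. This forces $w\in B(x_0,2r)$ and $\tilde\tau(w)<t_-$, a contradiction. Hence $\tilde\tau(w)\le t$, which proves the claim. Lemma 2.1 gives completeness.

**ii) ⟹ iii)** is immediate.

**iii) ⟹ i)** follows from the last assertion of the theorem. We prove that assertion with any determining space $\mathcal G$ in place of $C_c^\infty(A)$. Assume that there is no basin. As $\varepsilon$ is arbitrary, it is enough to obtain $\tau<\tilde\tau<\tau+3\varepsilon$.

*Step 1: a nearby surface that descends from every point.* Take levels $t_j=t_0+j\varepsilon$, $0\le j\le n$, with $0<t_0<\min\tau$ and $t_n\ge\max\tau+\varepsilon$. Let $D_j=\{x\in D:\tau(x)\ge t_j\}$.

The complement of $D_j$ has no bounded component. Indeed, such a component could not meet $\mathbf R^p\setminus D$. It would then lie in $D$, with $\tau<t_j$ inside and $\tau\ge t_j$ on its boundary, and it would be a basin.

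Fix an open ball $G\supset D$. For $x\notin D_j$, define

$$d_j(x)=\inf\int_\Gamma\Big(1+\frac1{\operatorname{dist}(y,D_j)}\Big)|dy|,$$

where $\Gamma$ runs over the polygonal paths from $x$ to $G^c$ that avoid $D_j$. The weight is $1$ if $D_j$ is empty. Set $d_j=\infty$ on $D_j$.

The function $d_j$ is finite and locally Lipschitz off $D_j$, and zero off $G$. It tends to infinity at $D_j$, because $d_j(x)\ge\log\{\operatorname{dist}(G^c,D_j)/\operatorname{dist}(x,D_j)\}$. A path from $x\in G\setminus D_j$ crosses every small sphere centred at $x$, so for small $r$

$$\min_{|y-x|=r}d_j(y)\le d_j(x)-r. \tag{A.2}$$

For $\kappa>0$ put

$$h=\min_j\,(t_j+\kappa d_j).$$

This function is finite, since $D_n$ is empty, and continuous. It is at least $t_0$, with equality off $G$.

On $D$ we have $h>\tau$, because $d_j(x)<\infty$ implies $t_j>\tau(x)$. For $x\in D$, choose $j$ with $\tau(x)+\varepsilon\le t_j<\tau(x)+2\varepsilon$. The function $d_j$ is bounded on the compact set $\{\tau\le t_j-\varepsilon\}$. Hence, for small $\kappa$,

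$$\tau<h<\tau+3\varepsilon\quad\text{on } D.$$

Apply (A.2) and the Lipschitz property to an index that attains the minimum defining $h(x)$. We obtain:

(∗) *For each $x\in G$ there is $c>0$ such that, for all small $r$, $B(x,2r)$ contains a ball of radius $cr$ on which $h\le h(x)-cr$.*

*Step 2: a local solution with a level set between $\tau$ and $h$.* On $\Omega=\{(x,t):0<t<h(x)\}$, consider the survival probability

$$g(x,t)=P\big[\,h(x+X_r)>t-r\ \text{ for all } r\in[0,t]\,\big].$$

The strong Markov property at the exit times of small cylinders shows that $g$ is caloric in $\Omega$ (Doob (1955)). It is positive, because the path may stay near $x$. It is nonincreasing in $t$, and it equals $1$ for $t<t_0$.

We claim that $g(x,t)\to0$ as $t\uparrow h(x)$, for each $x\in G$. The limit is at most

$$P\big[\,h(x+X_r)\ge h(x)-r\ \text{ for all } r<h(x)\,\big].$$

Apply (∗) with radius $\sqrt r$. For small $r$, with probability bounded away from zero,

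$$h(x+X_r)\le h(x)-c\sqrt r<h(x)-r.$$

By Blumenthal's zero-one law, this happens almost surely for a sequence of times tending to zero. The claim follows.

Fix $\eta$ with $0<\eta<\min_Dg(x,\tau(x))$, so that $\eta<1$. For each $x\in G$ the equation $g(x,t)=\eta$ has a root. At any root, $\partial_tg<0$. Otherwise the nonnegative caloric function $-\partial_tg$ would vanish on $\{x\}\times(0,t]$, by the strong maximum principle, and $g(x,t)$ would equal $1$. The root $\tau_\eta(x)$ is therefore unique and smooth in $x$, and

$$\tau<\tau_\eta<h\quad\text{on } D.$$

*Step 3: a global solution.* Take $0<\rho<\min_D(h-\tau_\eta)$ and set

$$E=\{(x,t):t_0\le t\le h(x)-\rho\}.$$

This is a compact subset of $\Omega$, and its interior contains the graph of $\tau_\eta$ over $D$. For $t\ge t_0$, the complement of its time slice is $\{h<t+\rho\}$, which contains $G^c$. A bounded component of this set would contain a local minimum of $h$ lying in $G$, contrary to (∗).

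Lemma A.1 thus applies to $g-\eta-u_{\delta_0}$. It gives $\delta_k\in\delta_0+\mathcal G$ with $u_{\delta_k}\to g-\eta$ uniformly on $E$. By interior estimates for the heat equation, all derivatives converge on compact subsets of the interior of $E$.

Choose a compact neighbourhood $D'$ of $D$ and $a>0$ such that the slab $\{x\in D',\ |t-\tau_\eta(x)|\le a\}$ lies in that interior, $\partial_tg<0$ on the slab, and $\tau<\tau_\eta-a$ on $D$. For large $k$, the function $u_{\delta_k}$ has a negative time derivative on the slab and opposite signs on its two faces. Its zero set in the slab is then the graph of a real analytic function $\tilde\tau$, with $\tau<\tilde\tau<h$ on $D$. So $\delta_k$ is a null function of the design with variance $\tilde\tau$. It is nonzero because $\partial_tu_{\delta_k}\ne0$. ∎

### A.5 Proof of Proposition 2.1

After an approximation in $C^k$, we may assume that $\tau$ is a polynomial, positive and without critical points on a slightly larger closed cube $D'$. Its graph is then noncharacteristic for the heat operator. The Cauchy–Kovalevskaya theorem gives a caloric function $v$ near the graph, with $v=0$ and $\partial_tv=1$ on it.

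Let $E=\{x\in D',\ |t-\tau(x)|\le a\}$ with $a$ small. A bounded component of the complement of a time slice would contain an interior extremum of $\tau$, so there is none. By Lemma A.1 and interior estimates, functions $u_\psi$ with $\psi\in C_c^\infty$ converge to $v$ with all derivatives near the graph over $\mathcal W$. By the implicit function theorem, their zero sets there are graphs that converge to $\tau$ in $C^k$. ∎

### A.6 Proof of Corollary 2.1

A bounded $\delta$ is null exactly when $u_\psi\circ\theta=0$, where $\psi=\delta f_0$ in a) and $\psi=E\delta(\cdot+V_0)$ in b). In both cases, $\psi=0$ a.e. if and only if $\delta(Z)=0$ a.s. In b) this is Wiener's Tauberian theorem, applied to the density of $V+V_0$. The positive statements follow.

As $\delta$ varies, the functions $\psi$ form a determining space. In a), an orthogonal analytic function vanishes on a set of positive measure. In b), its convolution with the law of $V_0$ vanishes, and so does its Fourier transform. Steps 1 to 3 of Section A.4, with $\delta_0=0$, give the converse. ∎

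### A.7 Proof of Theorem 2.3

Let $\nu$ be the law of $V$, and write $H_\psi(x,s)=E\psi(x+sV)$ for $s>0$. For $\psi\in C_c^\infty$ this function is smooth. At $(0,1)$, its gradient is $E[\psi'(V)e]$ and its Hessian is $E[\psi''(V)ee']$, where $e=(1,V)'$.

*Pearson's equation.* Suppose that, for a polynomial $Q$ of degree at most two and an affine function $\ell$,

$$E[Q(V)\psi''(V)+\ell(V)\psi'(V)]=0\quad\text{for all }\psi\in C_c^\infty. \tag{A.3}$$

Then the distribution $(Q\nu)'-\ell\nu$ is a constant. Tested against a bump function $\chi(\cdot/R)$, it is $o(R)$ by dominated convergence. So the constant is zero, and $(Q\nu)'=\ell\nu$.

The case $Q=0$, $\ell\ne0$ is impossible, since $\nu$ is nondegenerate. Let $Q\ge0$ be nonzero. On each interval where $Q>0$, the measure $\nu$ has a density proportional to $Q^{-1}\exp\int\ell/Q$.

- If $Q$ is constant, $\nu$ is normal.
- If $Q$ is a positive quadratic, $\nu$ is of type IV.
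- If $Q=(v-v_0)^2$, the density is $c_\pm|v-v_0|^{-a}e^{-b/(v-v_0)}$ on either side of $v_0$, with $b=\ell(v_0)$. Integrability and nondegeneracy force $b\neq0$, $a>1$ and a one-sided density. Since $b\ne0$, the equation excludes an atom at $v_0$. So $\nu$ is an affine image of an inverse gamma law.

Conversely, each law in $\mathcal P$ satisfies (A.3) with such a $Q$.

*Proof of i).* Consider the linear forms $\alpha_1=\partial_xH_\psi$, $\alpha_2=\partial_sH_\psi$ and $\alpha_3=\partial_x^2H_\psi$, evaluated at $(0,1)$. The form $\alpha_2$ is nonzero on $\ker\alpha_1$, since otherwise (A.3) would hold with $Q=0$ and $\ell\neq0$. If $\alpha_3$ were proportional to $\alpha_2$ on $\ker\alpha_1$, then (A.3) would hold with $Q=1$ and $V$ would be normal.

Hence some $\psi$ has $\alpha_1=0$ and $\alpha_2\alpha_3<0$. Put $\delta=\psi-H_\psi(0,1)$. Near $(0,1)$, the zero set of $H_\delta$ is a graph $s=\sigma(x)$, with $\sigma'(0)=0$ and $\sigma''(0)=-\alpha_3/\alpha_2>0$. Take for $\mathcal W$ a small interval around $0$.

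The support of $Z$ contains a neighbourhood of each $v\in\operatorname{supp}\nu$, because $x\mapsto x+\sigma(x)v$ has derivative $1$ at $0$. If $\delta(Z)$ were a.s. zero, we would have $\psi'(V)=0$ a.s., contradicting $\alpha_2\ne0$.

*Necessity in ii).* Consider the linear space of Hessians at $(0,1)$ of those $H_\psi$ whose gradient vanishes there. Suppose it contains no positive definite matrix. By separation, it is orthogonal to some positive semidefinite $\Lambda\neq0$. Then $\operatorname{tr}(\Lambda\nabla^2H_\psi)$ is a linear function of $\nabla H_\psi$ at $(0,1)$. This is (A.3) with $Q(V)=e'\Lambda e$, so $\nu\in\mathcal P$.

If $\nu\notin\mathcal P$, some $H_\psi$ therefore has a nondegenerate minimum at $(0,1)$. A nearby level set $\{H_\psi=c\}$ contains a simple closed curve around this point. For a design that traces the curve, $\delta=\psi-c$ is null.

For each $v$, the function $x+sv$ takes the value $v$ somewhere on the curve. So the support of $Z$ contains that of $V$. Since $E\delta(V)\neq0$, the variable $\delta(Z)$ is not a.s. zero.

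*Sufficiency in ii), and iii).* Let $\nu\in\mathcal P$, and write $Q(V)=e'\Lambda e$ and $\ell(V)=b'e$. By (A.3), the density of $x+sV$, as a function of $(x,s)$, is annihilated by

$$s^2\operatorname{tr}(\Lambda\nabla^2)+s\,b'\nabla.$$

Differentiating under the integral, the same holds for $H_\delta$ with $\delta$ bounded. This operator generates the planar diffusion

$$d(M_r,S_r)'=S_r\big(\sqrt{2\Lambda}\,dX_r+b\,dr\big).$$

The drift of $\log S_r$ is $b_2-\Lambda_{22}$. For the three standard densities it equals $-1$, $1-2a$ and $1-a$, and its sign is unchanged by affine maps of $V$. So $S_r\to0$ exponentially, and $M_r$ converges.

Started inside the closed curve, or above the graph of $\sigma$, the diffusion therefore hits the range of the design. If $\delta$ is a bounded null function, optional stopping gives $H_\delta=0$ on that open region.

For the normal and type IV laws, $H_\delta$ is real analytic, so it vanishes identically. Letting $s\to0$ gives $\delta=0$ a.e.

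For an inverse gamma law, a linear change of $(x,s)$ and possibly a reflection reduce $V$ to its standard form. Then $H_\delta(x,s)$ is a positive multiple of

$$\int_x^\infty\delta(z)(z-x)^{-a}e^{-s/(z-x)}dz,$$

which is a Laplace transform in $s$. Thus $\delta=0$ a.e. on $(x,\infty)$ for each $(x,s)$ in the region. The range of the design lies in the closure of the region, so $\delta(Z)=0$ a.s. ∎

### A.8 Proof of Theorem 3.1

Put $L=\log1/\eta$, which we may assume large. By Lemma 2.1 and Section A.4, $|u_\delta|\le\eta$ on the cylinder (A.1). This cylinder is the same for all nearby designs.

*Step 1: extension in space.* Let $t\in[t_-,t_+]$ and $|x|\le L^{1/4}$. Differentiating the Gaussian kernel shows that directional derivatives of $u_\delta(\cdot,t)$ of order $n$ are bounded by $2\sqrt{n!}\,t^{-n/2}$.

On the line through $x_0$ and $x$, interpolate $u_\delta(\cdot,t)$ at $n$ equally spaced points of a radius of $B(x_0,r)$. Their distances to $x$ are at most $R=2L^{1/4}$. Lagrange's formula with remainder gives

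$$|u_\delta(x,t)|\le\eta\,(2eR/r)^{n-1}+2\,(R/\sqrt{t_-})^n/\sqrt{n!}.$$

For $n=\lfloor L/\log L\rfloor$, the logarithms of the two terms are $-(\frac34+o(1))L$ and $-(\frac14+o(1))L$. Hence $|u_\delta(x,t)|\le e^{-L/5}$.

*Step 2: a narrow kernel made of wide Gaussians.* Let $b=1/(2t_+)$, $\beta=1/(2t_-)-b$ and $M=p+1$, and let $j$ be a large integer. Define $\alpha(z)\in[0,\pi/2)$ by $\cos^2\alpha=\exp\{-\beta|z|^2/(Mj)\}$, and set

$$k(z)=e^{-b|z|^2}\Big(\frac{\sin j\alpha}{j\sin\alpha}\Big)^{2M}.$$

The ratio $\sin j\alpha/\sin\alpha$ is a Chebyshev polynomial of degree $j-1$ in $\cos\alpha$. It is even or odd, and the absolute values of its coefficients sum to at most $3^j$. So $k$ is a linear combination of the functions $e^{-|z|^2/2t}$, $t\in[t_-,t_+]$, with total weight at most $9^{Mj}$. By Step 1,

$$\Big|\int\delta(x+z)k(z)\,dz\Big|\le C\,9^{Mj}e^{-L/5}\qquad(|x|\le L^{1/4}).$$

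Since $\sin^2\alpha\asymp\min(|z|^2/j,1)$, we have $k\ge c$ on $\{|z|\le cj^{-1/2}\}$, and

$$k(z)\le Ce^{-b|z|^2}\min\{1,\ (j|z|^2)^{-M}+j^{-2M}\}.$$

Write $\omega(z)=(1+|z|)^{2s}$. It follows that $\int k\ge cj^{-p/2}$, and that the probability density $\bar k=k/\int k$ satisfies $\int|z|^a\omega\,\bar k\le Cj^{-a/2}$ for $a=s\wedge1$. Taking $j=\lfloor cL\rfloor$ with $c$ small, we get for $|x|\le L^{1/4}$

$$|\delta(x)|\le Ce^{-L/10}+\int|\delta(x+z)-\delta(x)|\,\bar k(z)\,dz. \tag{A.4}$$

*Step 3: conclusion.* For $|x|>L^{1/4}$ the claimed bound is trivial, since $\omega(x)\ge L^{s/2}$. If $s\le1$, the rest follows at once from (A.4).

If $s>1$, let $A_0=\sup|\delta|/\omega$ and $A_1=\sup|\nabla\delta|/\omega$. Since $|\delta(x+z)-\delta(x)|\le A_1|z|\,\omega(x)\omega(z)$, (A.4) gives

$$A_0\le CL^{-s/2}+CL^{-1/2}A_1.$$

Taylor's formula on balls of radius $\rho\le1$, with the equivalence of norms on polynomials of bounded degree, gives $A_1\le C(A_0/\rho+\rho^{s-1})$. Take for $\rho$ a large multiple of $L^{-1/2}$. Then $A_0\le A_0/2+CL^{-s/2}$. ∎

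### A.9 Proof of Theorem 4.1

*Upper bound in i).* To make $\hat\varphi_N$ measurable, select it from a countable subset of $\mathcal H_s$ that is dense for locally uniform convergence. Let $\xi_N$ be the supremum, over $\psi\in\mathcal H_s$ and the cubes $I$, of the absolute deviation of the averages in (4.1) from their means.

Approximate $\psi$ by a step function on cells of side $b=N^{-1/(4p)}$ covering $[-1/b,1/b]^p$, and by zero elsewhere. The approximation error contributes at most $Cb^{s\wedge1}$ to $E\xi_N$. There are $O(b^{-2p}J^p)$ pairs of a cell and a cube, so the Cauchy–Schwarz inequality gives

$$E\xi_N\le C\big(b^{s\wedge1}+b^{-p}J^{p/2}N^{-1/2}\big).$$

Let $\delta=\hat\varphi_N-\varphi$. The definition of the estimator gives $|\int_IT\delta\,dP_W|\le2\xi_N+1/N$ for every $I$. The function $T\delta=u_\delta\circ\theta$ is Lipschitz, uniformly over the class. Hence

$$E\sup|T\delta|\le C\big\{J^{-1}+J^p(E\xi_N+1/N)\big\}\le CN^{-c}.$$

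By Markov's inequality, $\sup|T\delta|\le N^{-c/2}$ outside an event of probability $O(N^{-c/2})$. On that event $|\delta|\le2$. Off it we apply Theorem 3.1, the moments of $Z$ being uniformly bounded.

*Lower bound in i).* Take $W$ uniform and the design $(m,\sigma)$. Let $Y=T\varphi(W)+\zeta$, where $\zeta$ is standard normal and independent of $(Z,W)$. Then $E[U\mid W]=0$ and $EU^2\le2$.

Compare $\varphi_0=0$ with $\varphi_1(z)=c\lambda^{-s}\cos(\lambda z_1)$, where $\lambda^2=\log N/\min\tau$ and $c$ is small enough that $\varphi_1\in\mathcal H_s$. We have $|T\varphi_1|\le N^{-1/2}$, so the Kullback–Leibler divergence between the two samples is at most $1/2$. Also $\|\varphi_1\|^2\asymp(\log N)^{-s}$. Le Cam's two-point bound gives the result.

*Proof of ii).* Use the same construction with the design $(m,\tilde\sigma)$ of Theorem 2.2, which is Lipschitz. Take for $\varphi_1$ a small multiple of its null function in $C_c^\infty$. The two samples then have the same law. ∎

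### A.10 Proof of Theorem 4.2

i) Divide $[0,1]$ into $J=\lceil N^{1/8}\rceil$ equal intervals $I_j$, and let $\hat v_j$ be the sample variance of the $z_n$ with $w_n\in I_j$. It estimates

$$v_j=E[\tau(W)\mid W\in I_j]+\operatorname{Var}[m(W)\mid W\in I_j].$$

By Chebyshev's inequality, with probability $1-O(N^{-1/2})$, all the averages $N^{-1}\sum_n z_n^k\mathbf 1_{I_j}(w_n)$, $k=0,1,2$, are within $N^{-1/4}$ of their means. Since $P(W\in I_j)\ge1/(KJ)$, this gives $\max_j|\hat v_j-v_j|\le CN^{-1/8}$.

As $m$ is monotone, $\sum_j\operatorname{Var}[m(W)\mid W\in I_j]\le4K^2$. Call a *block* a run of $\lceil\sqrt J\rceil$ consecutive intervals. On the event above, the mean of the $\hat v_j$ over any block is within $CN^{-1/16}$ of a weighted average of $\tau$ over that block. The constants depend only on $K$.

Reject when there are three disjoint blocks such that the mean over the middle one is below both other means by more than $1/\log N$.

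Under the null hypothesis, $\tau$ is quasi-concave by Theorem 2.2. Any weighted average over the middle block is then at least the smaller of the two outer averages, so the size tends to zero. If there is a basin, there are $w_1<w_2<w_3$ with $\tau(w_2)<\min\{\tau(w_1),\tau(w_3)\}$. Blocks containing these points shrink to them, so the power tends to one.

ii) By Theorem 2.2, $\sigma$ is a uniform limit of functions $\tilde\sigma<K$ for which $(m,\tilde\sigma)$ belongs to the null hypothesis. For fixed $N$, the laws of the corresponding samples converge in total variation. The rejection probability at $(m,\sigma)$ is thus a limit of rejection probabilities under the null. ∎
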